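# Exact Limits of Adaptive Filtering for Robust Compressive Sensing of Arbitrary Signal Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive filters such as $l_0$-LMS and $l_0$-MCC reconstruct a signal by cycling through its compressive measurements with little memory. We determine the best accuracy that any such procedure can reach, for an arbitrary bounded signal class, a Gaussian sensing matrix, and noise that may be impulsive with infinite variance. Let $\delta$ be the number of measurements per dimension, $R$ the minimax risk of denoising the class in Gaussian noise, and $J(r)$ the Fisher information of the measurement noise after Gaussian smoothing of variance $r$. For all but countably many $\delta$, the optimal worst-case squared error is the supremum of the $r$ with $R(\delta J(r))\ge r$. In dimension $N$, a filter with $O(N\log N)$ bits approaches this value in a bounded number of passes. No algorithm with $N^{2-\gamma}$ bits and $N^{\gamma/200}$ passes does better, even with unlimited computation. The converse is unconditional and needs no sparsity, convexity or independence of the signal coordinates. In particular, the minimax denoising formula of Donoho, Johnstone and Montanari is the exact phase transition of low-memory compressive sensing for every signal class.

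## I. Introduction

Compressive sensing (CS) recovers a structured signal of length $N$ from $M$ linear measurements. Adaptive filters are attractive decoders because they handle one measurement at a time and store only $O(N)$ numbers. Jin, Gu and Mei [1] introduced this approach with the $l_0$-LMS algorithm, which reuses the measurements cyclically. He, Wang, Wang, Cao and Chen [2] made it robust to impulsive noise through the maximum correntropy criterion (MCC) with an annealed kernel. In their experiments $l_0$-MCC outperforms other robust decoders, both on sparse vectors and on natural images that are not sparse. Their analysis gives stable step sizes. It leaves open how accurate a filter with reused data can be, and how this depends on the signal class and the noise.

A candidate answer comes from approximate message passing (AMP) [3]–[5]. Donoho, Johnstone and Montanari [6] proposed that the CS phase transition obtained with a denoiser equals the normalized minimax risk of that denoiser. This is established for convex regularizers [7], [8], and the underlying state evolution holds for Lipschitz nonseparable denoisers [9]. It is not a limit on all decoders, since exhaustive search can need far fewer measurements (see [10] and Section V).

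AMP is known to be optimal within restricted families of algorithms, for signals with independent coordinates. These families include first order methods with a bounded number of iterations [11], [12] and, in related models, polynomials of sublinear degree [13]. There are also memory lower bounds for sparse regression [14], high-precision regression [15], [16] and other estimation problems [17], [18]. To our knowledge, none of these results gives the exact error of memory-limited recovery for a general signal class.

In this paper we show that low-memory CS is equivalent to Gaussian denoising. The main step is a converse: the signals that a filter recovers to squared error $r$ can also be denoised to error about $r$ from one Gaussian observation of signal-to-noise ratio (SNR) about $MJ(r)$. Because the signal law is arbitrary, the proof cannot examine one coordinate at a time. It rests on a conservation law for the information held in a block of measurements. We also give a matching filter, which needs no continuity of the denoiser.

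Section II fixes the model. Section III states the results and the filter, and Section IV proves the converse. Section V treats specific noise and signal models, and Section VI concludes.

## II. Backgrounds

### A. Compressive sensing with impulsive noise

We observe
$$y=\Phi x+v,\qquad \|x\|\le 1,\qquad M/N\to\delta\in(0,\infty).$$
The matrix $\Phi\in\mathbb R^{M\times N}$ has i.i.d. standard Gaussian entries and rows $\phi_i$, and $x,\Phi,v$ are independent. The entries of $v$ are i.i.d. with a density $f$ such that
$$-\log f(v)=\kappa v^2/2+U(v),\qquad \kappa\ge0,\quad U\text{ Lipschitz}.\tag{1}$$
This covers both noise families of [2]: Gaussian mixtures, and symmetric $\alpha$-stable laws with any $0<\alpha\le2$. It also covers Laplace and Student noise.

### B. Adaptive filters

A *$(p,S)$-filter* reads $(\phi_1,y_1),\dots,(\phi_M,y_M)$ in order, $p$ times, and keeps $S$ bits between rows. Its new state is any measurable function of the old state, the exact current row, the step number and an independent random seed. Its output $\hat x$ is a function of the last state and the seed. Computation is unlimited.

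With polylogarithmic word length, $l_0$-LMS and $l_0$-MCC are filters with $S=N\operatorname{polylog}N$. Each iteration of the mini-batch algorithm of [2] can be carried out in one pass.

### C. Smoothed noise

Let $\Omega_r=v+B_r$, where $v\sim f$ is scalar and $B$ is an independent Brownian motion. Write $f_r$ for the density of $\Omega_r$, and put
$$\psi_r=-f_r'/f_r,\qquad J(r)=\mathbb E\,\psi_r(\Omega_r)^2 .$$
For $0<r'\le r$ we have the standard identities
$$\psi_r(\Omega_r)=\mathbb E[\psi_{r'}(\Omega_{r'})\mid\Omega_r]=\mathbb E[B_r\mid \Omega_r]/r.\tag{2}$$
Thus $\psi_r(\Omega_r)$ is a martingale as $r$ decreases. The function $J$ is continuous and strictly decreasing, and $J(r)\le1/r$.

### D. Gaussian denoising

A *Gaussian observation of SNR $s$* is $Y_s=sx+\sqrt s\,Z$, with $Z\sim\mathcal N(0,I_N)$ independent of everything else. For $x\sim P$ put
$$\operatorname{mmse}(P,s)=\mathbb E\|x-\mathbb E[x|Y_s]\|^2,\qquad \mathcal I(P,s)=I(x;Y_s).$$
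Information is measured in nats. By [19], [20],
$$\partial_s\mathcal I=\tfrac12\operatorname{mmse},\qquad \partial_s\operatorname{mmse}=-\mathbb E\|\operatorname{Cov}(x|Y_s)\|_F^2.\tag{3}$$

**Lemma 1.** *For any $T$ jointly distributed with $x\sim P$ and any $s>0$,*
$$\mathbb E\|x-\mathbb E[x|T]\|^2\ge\operatorname{mmse}(P,s)-2I(x;T)/s .$$

*Proof.* By (3),
$$\tfrac s2\operatorname{mmse}(P,s)\le I(x;Y_s)\le I(x;T)+I(x;Y_s|T)\le I(x;T)+\tfrac s2\,\mathbb E\|x-\mathbb E[x|T]\|^2.\qquad\blacksquare$$

A *signal class* is any sequence of compact subsets $\mathcal X_N$ of the unit ball of $\mathbb R^N$. Its minimax denoising risk is
$$R_N(s)=\inf_{\mathcal D}\sup_{x\in\mathcal X_N}\mathbb E\|\mathcal D(Y_s)-x\|^2=\sup_{P\text{ on }\mathcal X_N}\operatorname{mmse}(P,s),$$
where the second equality is the minimax theorem. We assume that $R(\tau)=\lim_N R_N(\tau N)$ exists for every $\tau>0$. By Helly's theorem this always holds along a subsequence.

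## III. The Optimal Filter for Compressive Sensing

### A. Main results

Define
$$r_{\rm opt}(\delta)=\sup\{r\in(0,1]:\ R(\delta J(r))\ge r\},\qquad\sup\emptyset=0.\tag{4}$$
This function is nonincreasing. Its one-sided limits $r_{\rm opt}(\delta^\pm)$ therefore agree for all but countably many $\delta$.

**Theorem 1.** *Fix a signal class and a noise density satisfying (1).*

*(a) If $r>r_{\rm opt}(\delta^-)$, there are filters with $p=O(1)$ and $S=O(N\log N)$ such that*
$$\sup_{x\in\mathcal X_N}\mathbb P(\|\hat x-x\|^2>r)\to0 .$$

*(b) If $r<r_{\rm opt}(\delta^+)$ and $0<\gamma\le1$, then all filters with $p\le N^{\gamma/200}$ and $S\le N^{2-\gamma}$ satisfy*
$$\sup_{x\in\mathcal X_N}\mathbb P(\|\hat x-x\|^2>r)\to1 .$$

Part (b) follows from a reduction that holds for every prior.

**Theorem 2.** *Fix $\delta$, $f$, $\gamma\in(0,1]$ and $\bar r,\epsilon\in(0,1)$. The following holds for all large $N$, for every law of $x$ on the unit ball, and for every filter with $p\le N^{\gamma/200}$ and $S\le N^{2-\gamma}$. Let $\mathcal E=\{\|\hat x-x\|^2\le\bar r\}$, and let $P_{\mathcal E}$ be the law of $x$ given $\mathcal E$. If $\mathbb P(\mathcal E)\ge\epsilon$, then*
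$$\operatorname{mmse}\big(P_{\mathcal E},\,MJ(\bar r)+\epsilon N\big)\le\bar r+\epsilon .$$

### B. The filter

Algorithm 1 is an orthogonalized form of generalized AMP [5], [12]. Here $\Pi_k$ projects onto the orthogonal complement of $u_0,\dots,u_k$, with $\Pi_{-1}=I$. Likewise $Q_k$ projects onto the orthogonal complement of $d_1,\dots,d_k$. Scalar functions act coordinatewise.

**Algorithm 1** (target error $r$, step $\nu$)

*Initialization.* Set aside a small fraction of the rows, and let $(\Phi,y)$ denote the rest. Estimate $r_0\approx\|x\|^2$ and put $r_k=r_0-k\nu$. Set $c_0=0$, $\omega_0=y$, $X_{-1}=0$.

*Computation.* For $k=0,1,\dots$, while $r_k>r-\nu$:

1. Apply the error nonlinearity: $u_k=\psi_{r_k}(\omega_k)$ and $w_k=\Pi_{k-1}u_k$.
2. Accumulate the gradient: $X_k=X_{k-1}+Q_k\Phi^Tw_k+\|w_k\|^2c_k$.
3. Denoise $X_k$ to find a unit vector $d_{k+1}\perp d_1,\dots,d_k$ with $\langle d_{k+1},x\rangle\approx\sqrt\nu$.
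4. Update: $c_{k+1}=c_k+\sqrt\nu\,d_{k+1}$ and $\omega_{k+1}=\omega_k-\sqrt\nu\,\Pi_k\Phi d_{k+1}-\nu u_k$.

*Output* the last $c_k$.

Appendix B specifies step 3 and proves Theorem 1(a).

*Remark 1:* Each ingredient of $l_0$-MCC has a counterpart here. The correntropy nonlinearity becomes the score $\psi_r$ of the kernel-smoothed noise. The zero attractor becomes a minimax denoiser. Kernel annealing becomes the rule that the kernel variance equals the current squared error.

## IV. Optimality Analysis

We split the rows among players and let them publish more than the filter does. We then bound from below each way in which a player's information about $x$ can be spent. These bounds add up to the player's entire information, so all of them are nearly tight. Tightness forces the published record to behave like a Gaussian observation.

### A. The augmented protocol

If $\kappa>0$, continue $\kappa v^2/2$ linearly outside $[-\log N,\log N]$ and renormalize. This changes the law of the data by $o(1)$ in total variation, and it changes $J(\bar r)$ by $o(1)$. We may therefore assume that $\log f$ is $H$-Lipschitz with $H=O(\log N)$.

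The symbols $\lesssim$ and $\tilde O$ hide factors $C(\log N)^C$ that are independent of the prior and the filter. Put
$$\rho=N^{-\gamma/14},\qquad L=\lceil\rho^{-3}\rceil,\qquad m=M/L,\qquad \eta=p\rho^{1/4}m,$$
adding fewer than $L$ unused rows to make $m$ an integer. Then
$$p\sqrt{\eta m}\le N^{-\gamma/700}m.\tag{5}$$

For $r\ge\bar r$ let $V_r(z)=\operatorname{Var}(\psi_{\bar r}(\Omega_{\bar r})\mid\Omega_r=z)$. Appendix A shows that
$$|\log f_r(z)-\log f_{r'}(z')|\lesssim|z-z'|+|r-r'|^{1/2}\qquad(0\le r,r'\le5).\tag{6}$$
It also shows that, for $r,r'\in[\bar r,5]$, the functions $\psi_r$ and $V_r$ are $\tilde O(1)$ and obey the same bound. For a vector $z$ write $\ell_r(z)=\sum_i\log f_r(z_i)$ and $V_r(z)=\sum_iV_r(z_i)$.

Give $m$ consecutive rows to each of $L$ players. They take $p$ turns each, in cyclic order, and write on a public board. A referee knows $x$. Initially the board holds the seed and $\|x\|^2$ rounded to a multiple of $1/N$. A counter $s$ starts at $0$.

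Let $\mu$ denote the current law of $x$ given the board. Before each turn, the referee publishes fresh Gaussian observations of SNR $m/\rho$ until
$$\operatorname{mmse}(\mu,0)-\operatorname{mmse}(\mu,m/\rho)\le\rho.\tag{7}$$
Each such observation lowers the expected posterior variance by more than $\rho$. Their expected total number is thus at most $1/\rho$, and together they carry at most $m/(2\rho^2)=o(N)$ nats about $x$. Once (7) holds, the referee *halts* the protocol if $\operatorname{mmse}(\mu,0)<\bar r$ or $s>MJ(\bar r)+\epsilon N$.

Now fix one player. Write $y=Gx+v$ for its block, and let $D$ consist of $G$, $y$ and its private randomness. Let $\mathcal P_k$ be the board at the start of its $k$th turn, and put
$$c_k=\mathbb E[x|\mathcal P_k],\qquad r_k=\mathbb E[\|x-c_k\|^2\mid\mathcal P_k].$$
With $u_0=0$ and $\tilde G_1=G$, turn $k$ runs as follows.

1. The referee publishes an SNR drawn uniformly from $[0,\rho m]$ and a Gaussian observation of that SNR. The player computes the mean $\bar x_k$ of $x$ given the board and $D$, and sets $e_k=y-G\bar x_k$.
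2. The player computes
$$a_k=\tilde G_k(\bar x_k-c_k),\qquad\theta_k=u_{k-1}+a_k/r_k .$$
It obtains $u_k$ by clipping each coordinate of $\theta_k$ to $[-H-1,H+1]$. It sets $w_k=u_k-u_{k-1}$ and $h_k=\tilde G_k^Tw_k$.
3. The player runs the filter through its block and publishes the new state. It also publishes $y$, $\bar x_k$, $G\bar x_k$, $u_k$ and $h_k$. The counter $s$ increases by $\|w_k\|^2\lesssim m$. Let $A_k$ be everything published in this turn, and let $\mathcal F_k=(\mathcal P_k,A_k)$.
4. The player privately draws $\tilde G_{k+1}$ from an optimal quadratic coupling of the law of $G$ given $\mathcal F_k$ with the standard Gaussian law. Thus $\tilde G_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$.

Except for $y$, the player's vectors are rounded to multiples of $N^{-10}$, so each has entropy $\tilde O(\text{its dimension})$. The rounding errors are negligible in every estimate below, and we suppress them.

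Let $1_k$ indicate that turn $k$ takes place. If it does not, we use the bookkeeping convention that $\mathcal P_k=\mathcal F_k$ consists of the final board and $x$. In that case $c_k=\bar x_k=x$, $r_k=0$, $e_k=v$ and $a_k=w_k=h_k=0$, and $\tilde G_{k+1}$ is an independent Gaussian matrix.

Each published item depends on the board and either on one player's $D$ or on $x$. By induction, the players' variables $D$ are independent given $x$ and the board. Hence what is published between two turns of our player is independent of $D$ given $(x,\mathcal F_{k-1})$. The chain rule gives
$$\begin{aligned}I(x;D|\mathcal F_{k-1})&=I(D;\mathcal P_k|\mathcal F_{k-1})+I(x;D|\mathcal P_k)\qquad(k\ge2),\\ I(x;D|\mathcal P_k)&\ge I(x;A_k|\mathcal P_k)+I(x;D|\mathcal F_k)-\rho m/2.\end{aligned}\tag{8}$$
The last term accounts for step 1.

At the first turn, compare with the reference law under which $y-Gc_1$ has i.i.d. entries of density $f_{r_1}$, independent of $G$. This gives
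$$I(x;D|\mathcal P_1)\le\mathbb E\,1_1[\ell_0(v)-\ell_{r_1}(y-Gc_1)]\lesssim m.\tag{9}$$
Consequently every information term in (8) is $\tilde O(m)$.

**Lemma 2.** *Put $\Delta_k=\|c_k-\bar x_{k-1}\|^2$ for $k\ge2$.*

*(a) If $I(x;T|\mathcal P_k)\lesssim m$, then $\mathbb E\|\mathbb E[x|\mathcal P_k,T]-c_k\|^2\lesssim\rho$.*

*(b) $\mathbb E\big|\|x-c_k\|^2-r_k\big|\lesssim\sqrt\rho$ and $\mathbb E|r_{k-1}-r_k-\Delta_k|\lesssim\sqrt\rho$.*

*(c) $\mathbb E\|(G-\tilde G_k)(\bar x_k-\bar x_{k-1})\|^2\lesssim\rho m$.*

*Proof.* (a) Apply Lemma 1 with SNR $m/\rho$, conditionally on $\mathcal P_k$, and use (7).

(b) Taking $T$ to be a rounding of $\langle x,c_k\rangle$ gives $\mathbb E\langle x-c_k,c_k\rangle^2\lesssim\rho$. Since $r_k=\|x\|^2-\|c_k\|^2+O(1/N)$, the first bound follows. It holds conditionally on any board satisfying (7). Next,
$$r_{k-1}-r_k=\|c_k-c_{k-1}\|^2+2\langle c_k-c_{k-1},c_{k-1}\rangle+O(1/N).$$
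By Jensen's inequality the inner product has second moment $\tilde O(\rho)$. Finally, $\mathbb E\|\bar x_{k-1}-c_{k-1}\|^2\lesssim\rho$ by (a).

(c) Given $x$, only the player's own messages carry information about $D$. Hence
$$I(G;\mathcal F_{k-1})\le I(G;y|x)+I(D;\mathcal F_{k-1}|x,y)\lesssim m+p(S+N)\lesssim\rho^{13}N^2 .$$
Talagrand's inequality [21] states that $W_2^2(\cdot,\mathcal N(0,I))\le2\,\mathrm{KL}(\cdot\|\mathcal N(0,I))$. So $\Gamma=1_{k-1}(G-\tilde G_k)$ satisfies $\mathbb E\|\Gamma\|_F^2\lesssim\rho^{13}N^2$. Both matrices are marginally Gaussian, so $\|\Gamma\|_{\rm op}=O(\sqrt N)$ with exponential tails. Therefore $\mathbb E\|\Gamma^T\Gamma\|_F^2\lesssim\rho^{13}N^3$.

Let $\Sigma=\operatorname{Cov}(x|\mathcal F_{k-1},D)$. Step 1 and (3) give $\mathbb E\|\Sigma\|_F^2\le1/(\rho m)$. The matrix $\Gamma$ is a function of $(\mathcal F_{k-1},D)$, and $\bar x_k$ is a later conditional mean of $x$. So the left side of (c) is at most
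$$\mathbb E\langle\Gamma^T\Gamma,\Sigma\rangle\lesssim(\rho^{12}N^3/m)^{1/2}\lesssim\rho m.\qquad\blacksquare$$

Part (c) is the only place where the memory bound is used.

### B. Two lower bounds on information

The first bound concerns what the player publishes. For a random vector $\chi$ define
$$\Lambda_k(\chi)=\mathbb E\big[\langle h_k,\chi\rangle-\tfrac12\|w_k\|^2\|\chi\|^2\big].$$

**Lemma 3.** *Let $\mathcal R$ include $\mathcal P_k$ and satisfy $I(\tilde G_k;\mathcal R)\lesssim m$. Let $\|\chi\|\le4$ and $\mathbb E\|\mathbb E[\chi|\mathcal R,A_k]\|^2\lesssim\rho$. Then*
$$I(\chi;A_k|\mathcal R)\ge\Lambda_k(\chi)-\tilde O(\sqrt\rho\,m).$$

*Proof.* Let $n=\lceil\rho^{-1/2}\rceil$. Draw $n$ fresh independent samples from the law of $\chi$ given $(\mathcal R,A_k)$, and let $\Xi$ be their sum. Since $\tilde G_k$ is standard Gaussian, the Donsker–Varadhan inequality gives
$$\mathbb E\big[\langle\tilde G_k,w_k\Xi^T\rangle-\tfrac12\|w_k\|^2\|\Xi\|^2\big]\le I(\tilde G_k;\mathcal R,w_k)+I(\tilde G_k;\Xi|\mathcal R,w_k).$$

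The first term on the right is $\tilde O(m)$, because $w_k$ has entropy $\tilde O(m)$. The second is at most $nI(\chi;A_k|\mathcal R)$. This follows from data processing, conditional independence of the samples, and the fact that $w_k$ is a function of $(\mathcal R,A_k)$.

The left side equals
$$n\Lambda_k(\chi)-\tfrac{n(n-1)}2\,\mathbb E\big[\|w_k\|^2\,\|\mathbb E[\chi|\mathcal R,A_k]\|^2\big].$$
Dividing by $n$ proves the claim. ∎

We have $I(\tilde G_k;\mathcal P_k,x)\le I(D;x|\mathcal F_{k-1})\lesssim m$ for $k\ge2$, and this information is $0$ for $k=1$. So Lemma 3 applies to $\mathcal R=\mathcal P_k$ and $\chi=x-c_k$. Put
$$\mathsf C_k=\langle w_k,a_k\rangle-\tfrac{r_k}2\|w_k\|^2,\qquad\alpha_k=I(x;A_k|\mathcal P_k)-\mathbb E\,\mathsf C_k .$$
Since $\mathbb E\langle h_k,x-c_k\rangle=\mathbb E\langle w_k,a_k\rangle$, Lemmas 2 and 3 give
$$\Lambda_k(x-c_k)=\mathbb E\,\mathsf C_k+\tilde O(\sqrt\rho\,m),\qquad\alpha_k\ge-\tilde O(\sqrt\rho\,m).\tag{10}$$

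The second bound concerns what the others publish. Put $\omega_k=e_k+r_ku_k$. For $k\ge2$, on $\{1_{k-1}=1\}$, define
$$g_k=\tilde G_k(c_k-\bar x_{k-1}),\qquad\tilde\omega_k=\omega_{k-1}-g_k-\Delta_ku_{k-1},$$
$$\mathsf B_k=\ell_{r_k}(\tilde\omega_k)-\ell_{r_k+\Delta_k}(\omega_{k-1})-\langle u_{k-1},g_k\rangle-\tfrac{\Delta_k}2\|u_{k-1}\|^2 .$$
Let $\pi_k$ be the product measure whose $i$th factor is the law of $\Omega_{r_k}$ given $\Omega_{r_k+\Delta_k}=\omega_{k-1,i}$. Put
$$\beta_k=\mathbb E\,1_{k-1}\,\mathrm{KL}\big(\operatorname{law}(\tilde\omega_k|\mathcal P_k)\,\|\,\pi_k\big),\qquad\beta_1=0 .$$

**Lemma 4.** *For $k\ge2$, $\ I(D;\mathcal P_k|\mathcal F_{k-1})\ge\beta_k+\mathbb E\,1_{k-1}\mathsf B_k$.*

*Proof.* The left side is at least $I(\tilde G_k;\mathcal P_k|\mathcal F_{k-1})$. This is the mean divergence of $\operatorname{law}(\tilde G_k|\mathcal P_k)$ from the standard Gaussian law.

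Everything in $\tilde\omega_k$ except $\tilde G_k$ is determined by $\mathcal P_k$. By data processing, the divergence is at least that of $\operatorname{law}(\tilde\omega_k|\mathcal P_k)$ from $\mathcal N(\omega_{k-1}-\Delta_ku_{k-1},\Delta_kI)$. The log-density of $\pi_k$ with respect to this Gaussian law, evaluated at $\tilde\omega_k$, is exactly $\mathsf B_k$. ∎

### C. The conservation law

**Lemma 5.** *For every $k\le p$, each of the quantities*
$$\alpha_k,\qquad\beta_k,\qquad\mathbb E\,1_k\|\theta_k-u_k\|_1,\qquad\mathbb E\,1_k\|u_k-\psi_{r_k}(\omega_k)\|^2$$
*is $\tilde O(\eta)$.*

*Proof.* Define
$$\Theta_k(u)=\ell_{r_k}(e_k+r_ku)+\tfrac{r_k}2\|u\|^2,$$
$$\mathcal K_k=I(x;D|\mathcal F_k)-\mathbb E\,1_k[\ell_0(v)-\Theta_k(u_k)],\qquad\mathcal K_0=0 .$$
We show that $\mathcal K_k$ almost decreases and is almost nonnegative.

Let $k\ge2$. We have $g_k+a_k=\tilde G_k(\bar x_k-\bar x_{k-1})$ and $e_{k-1}-e_k=G(\bar x_k-\bar x_{k-1})$. Lemma 2(b),(c) therefore give
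$$\mathbb E\,1_{k-1}\|\tilde\omega_k-(e_k+a_k+r_ku_{k-1})\|_1\lesssim\sqrt\rho\,m.\tag{11}$$
Together with (6), they also give, up to an error of mean absolute value $\tilde O(\rho^{1/4}m)$,
$$\mathsf B_k=\mathsf T_k-\Theta_{k-1}(u_{k-1})+\langle u_{k-1},e_k-e_{k-1}\rangle,\tag{12}$$
where
$$\mathsf T_k=\ell_{r_k}(e_k+a_k+r_ku_{k-1})+\tfrac{r_k}2\|u_{k-1}\|^2+\langle u_{k-1},a_k\rangle .$$
The last term of (12) has mean zero given $(\mathcal F_{k-1},D)$.

If turn $k$ does not take place, then $\mathsf T_k=\ell_0(v)$. If it does, completing the square gives
$$\mathsf T_k+\mathsf C_k=\Theta_k(\theta_k)-\tfrac{r_k}2\|\theta_k-u_k\|^2\ge\Theta_k(u_k)+\bar r\,\|\theta_k-u_k\|_1.\tag{13}$$
The inequality holds because $\log f_{r_k}$ is $H$-Lipschitz and $\langle u_k,\theta_k-u_k\rangle=(H+1)\|\theta_k-u_k\|_1$.

Combining (8), Lemma 4, (12) and (13) yields
$$\mathcal K_k+\alpha_k+\beta_k+\bar r\,\mathbb E\,1_k\|\theta_k-u_k\|_1\le\mathcal K_{k-1}+\tilde O(\rho^{1/4}m).\tag{14}$$
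For $k=1$ this follows from (8), (9) and (13), since $\mathsf T_1=\ell_{r_1}(y-Gc_1)$.

Now apply Lemma 4 and (12) as though the protocol halted right after turn $k$. Their proofs remain valid if $u_k$ is replaced by any $\mathcal F_k$-measurable $u$ with $\|u\|_\infty\lesssim1$. Hence
$$I(x;D|\mathcal F_k)\ge\mathbb E\,1_k[\ell_0(v)-\Theta_k(u)]-\tilde O(\rho^{1/4}m).$$
The gradient of $\Theta_k$ is $\tilde O(1)$-Lipschitz, and at $u_k$ it equals $r_k(u_k-\psi_{r_k}(\omega_k))$. Taking $u$ to be one gradient descent step from $u_k$ gives
$$\mathbb E\,1_k\|u_k-\psi_{r_k}(\omega_k)\|^2\lesssim\mathcal K_k+\tilde O(\rho^{1/4}m).\tag{15}$$
Sum (14) over the first $k$ turns, and use (10), (15) and $\beta_j\ge0$. ∎

### D. The available signal-to-noise ratio

**Lemma 6.** *With probability $1-o(1)$, the counter $s$ never exceeds $MJ(\bar r)+\epsilon N$.*

*Proof.* Let $k\ge2$ and suppose that turn $k$ takes place. By the martingale property (2), each coordinate's contribution to
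$$\|\psi_{r_k}(\tilde\omega_k)-\psi_{r_k+\Delta_k}(\omega_{k-1})\|^2+V_{r_k}(\tilde\omega_k)-V_{r_k+\Delta_k}(\omega_{k-1})$$
has mean zero under $\pi_k$. Each contribution is also $\tilde O(1)$. Hoeffding's lemma and the Donsker–Varadhan inequality bound the mean absolute value of this sum, under the true law, by $\tilde O(\sqrt{m(\beta_k+1)})$.

By (11) and Lemma 5, we may replace $\tilde\omega_k$ by $\omega_k$. By Lemma 2(b), we may replace $r_k+\Delta_k$ by $r_{k-1}$. By Lemma 5 again, we may replace each $\psi_{r_j}(\omega_j)$ by $u_j$. The result is
$$\mathbb E\,1_k\big|\|w_k\|^2+V_{r_k}(\omega_k)-V_{r_{k-1}}(\omega_{k-1})\big|\lesssim\sqrt{\eta m}.$$

For $k=1$, given $(x,\mathcal P_1)$, the entries of $y-Gc_1=e_1+r_1\theta_1$ are i.i.d. with density $f_{\|x-c_1\|^2}$. Also $\mathbb E(\psi_r^2+V_r)(\Omega_r)=J(\bar r)$ for $r\ge\bar r$. The same replacements give
$$\mathbb E\,1_1\big|\|w_1\|^2+V_{r_1}(\omega_1)-mJ(\bar r)\big|\lesssim\sqrt{\eta m}.$$

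Telescoping, and using $V_r\ge0$ and (5), we get $\mathbb E\big(\sum_k\|w_k\|^2-mJ(\bar r)\big)_+=o(m)$. Sum over the players and apply Markov's inequality. ∎

### E. Comparison with a Gaussian observation

Let $b=1_{\mathcal E}$, where $\mathcal E$ refers to the complete run of the original filter. Let $\zeta$ be independent and uniform on an interval of length $\epsilon N$ lying above $MJ(\bar r)+2\epsilon N$. For large $N$, the halting rule ensures that $\zeta>s$ throughout.

Consider one turn and drop the index $k$. Let $W$ consist of $\zeta$ and a fresh Gaussian observation of SNR $\zeta-s$, where $s$ is the counter before the turn. The variable $W$ is used only in the analysis. Put $c^W=\mathbb E[x|\mathcal P,b,W]$, and write $I_{\mathcal E}$ for information under $\mathbb P(\cdot|\mathcal E)$.

The function $\operatorname{mmse}$ is monotone in the SNR and takes values in $[0,1]$. Averaged over $\zeta$, it therefore falls by at most $m/(\rho\epsilon N)$ when the SNR increases by $m/\rho$. Lemma 1, applied conditionally, gives
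$$\mathbb E\|\mathbb E[x-c^W\mid\mathcal P,b,W,A]\|^2\lesssim\rho.\tag{16}$$

**Lemma 7.** *At every turn,*
$$\mathbb P(\mathcal E)\,I_{\mathcal E}(x;A|\mathcal P,W)=\tfrac12\mathbb E\big[b\,\|w\|^2\|x-c^W\|^2\big]+\tilde O(\sqrt{\eta m}).$$

*Proof.* Write $x-c=\chi_1+\chi_2+\chi_3$, where
$$\chi_1=c^W-c,\qquad\chi_2=b(x-c^W),\qquad\chi_3=(1-b)(x-c^W).$$
Let $I_1=I(W;A|\mathcal P,b)$. Let $I_2$ and $I_3$ be the contributions of $b=1$ and $b=0$ to $I(x;A|\mathcal P,b,W)$. The left side of the lemma is $I_2$.

By the chain rule, Lemma 5 and (10),
$$I_1+I_2+I_3=I(x;A|\mathcal P,b)\le\Lambda(x-c)+\tilde O(\eta)=\sum_j\Lambda(\chi_j)+\tilde O(\eta).$$
In the last step, (16) bounds the cross terms.

Apply Lemma 3 with $\mathcal R=(\mathcal P,b)$ for $j=1$, and with $\mathcal R=(\mathcal P,b,W)$ for $j=2,3$. In both cases $I(\tilde G;\mathcal R)\le I(\tilde G;\mathcal P,x)+\log2$. The condition on $\chi_j$ follows from (16) and Lemma 2(a). Hence $I_j\ge\Lambda(z\chi_j)-\tilde O(\eta)$ for $0\le z\le2$. It follows that
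$$I_2=\Lambda(\chi_2)+\tilde O(\eta),\qquad\Lambda(z\chi_2)\le\Lambda(\chi_2)+\tilde O(\eta).$$
Taking $z=1\pm\sqrt{\eta/m}$ gives $\mathbb E\langle h,\chi_2\rangle=\mathbb E\|w\|^2\|\chi_2\|^2+\tilde O(\sqrt{\eta m})$. Substitute this into $\Lambda(\chi_2)$. ∎

*Proof of Theorem 2.* Work under $\mathbb P(\cdot|\mathcal E)$. Number all the turns $t=1,\dots,T$, where $T=pL$. Let $\mathcal B_t$ be the actual board after turn $t$; it stays frozen after a halt, and $x$ is not appended to it. Let $\mu_t$ be the law of $x$ given $\mathcal B_t$, and let $s_t$ be the counter. Define
$$\Psi_t=I_{\mathcal E}(x;\mathcal B_t)+\mathbb E\,\mathcal I(\mu_t,\zeta-s_t).$$
With $W$ and $w$ belonging to turn $t$, the chain rule and (3) give
$$\Psi_t-\Psi_{t-1}=I_{\mathcal E}(x;\mathcal B_t|\mathcal B_{t-1},W)-\tfrac12\,\mathbb E\int_{\zeta-s_t}^{\zeta-s_{t-1}}\operatorname{mmse}(\mu_t,\lambda)\,d\lambda .$$

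The interval of integration has length $\|w\|^2\lesssim m$. By averaging over $\zeta$, we may replace the integrand by its value at the upper endpoint, at cost $\tilde O(m^2/N)$. By (16), the subtracted term is then $\frac12\mathbb E\|w\|^2\|x-c^W\|^2+\tilde O(\rho m)$. Lemma 7 shows that this cancels the information in $A$, up to $\tilde O(\sqrt{\eta m})$.

The only other new items on the board are the observations enforcing (7). Over all turns they contribute $o(N)+O(T)=o(N)$. By (5),
$$\Psi_T=\Psi_0+o(N)=\mathbb E\,\mathcal I(P_{\mathcal E},\zeta)+o(N).$$

Use this identity with $\zeta$ uniform on $MJ(\bar r)+[2\epsilon N,3\epsilon N]$, and again with $\zeta+\epsilon N$. Subtracting cancels $I_{\mathcal E}(x;\mathcal B_T)$. By (3) and monotonicity,
$$\mathbb E\operatorname{mmse}(\mu_T,0)\ge\operatorname{mmse}(P_{\mathcal E},MJ(\bar r)+4\epsilon N)-o(1).$$

To bound the left side, we estimate $x$ from the final board in each of three cases.

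- If the protocol finishes, the board determines $\hat x$, whose squared error on $\mathcal E$ is at most $\bar r$.
- If it halts because the posterior variance is below $\bar r$, use the referee's posterior mean. By the first bound of Lemma 2(b), its squared error exceeds $\bar r$ by $o(1)$ in mean. This survives conditioning on $\mathcal E$, since $\mathbb P(\mathcal E)\ge\epsilon$.
- A halt caused by the counter has probability $o(1)$, by Lemma 6.

So the left side is at most $\bar r+o(1)$. Running the argument with $\epsilon/5$ in place of $\epsilon$ finishes the proof. ∎

*Proof of Theorem 1(b).* Choose $\delta'>\delta$ and $r_2>\max(r,0)$ with $R(\delta'J(r_2))\ge r_2$. Choose a positive $\bar r\in(r,r_2)$ with $\delta J(\bar r)<\delta'J(r_2)$. Let $\tau$ be a continuity point of $R$ strictly between these two numbers, so that $R(\tau)\ge r_2$. Take priors $P$ on $\mathcal X_N$ with $\operatorname{mmse}(P,\tau N)\to R(\tau)$.

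Suppose that $\mathbb P(\mathcal E)\to q>0$ along a subsequence, and let $\delta J(\bar r)<\tau'<\tau$. Apply Lemma 1 conditionally on $Y_{\tau'N}$, with $T=b$ and SNR $(\tau-\tau')N$. Then use Theorem 2 on $\mathcal E$ and the minimax bound on its complement:
$$R(\tau)-o(1)\le\mathbb E\|x-\mathbb E[x|Y_{\tau'N},b]\|^2\le q\bar r+(1-q)R(\tau')+o(1).$$
Letting $\tau'\uparrow\tau$ gives $R(\tau)\le\bar r$, a contradiction. Hence $\mathbb P(\mathcal E)\to0$. ∎

## V. Specific Noise and Signal Models

Define the normalized minimax denoising risk of the class by
$$d^\star=\sup_{\tau>0}\tau R(\tau).$$

### A. The phase transition

**Corollary 1.** *Consider the filters allowed in Theorem 1(b), with $\gamma<1$.*

*(a) If $\delta<d^\star$, their asymptotic worst-case error is bounded below by a positive constant that does not depend on $f$.*

*(b) Let the noise be $(1-c)\,\mathcal N(0,\sigma_A^2)+c\,\mathcal N(0,\sigma_B^2)$ with $0\le c<1$, and let $\sigma_A\to0$ and $\sigma_B\to\infty$ after $N\to\infty$. The optimal error tends to $0$ if $(1-c)\delta>d^\star$. It stays bounded away from $0$ if $(1-c)\delta<d^\star$.*

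*Proof.* (a) Choose $\tau$ with $\tau R(\tau)>\delta$, and put $r=R(\tau)$. Then $\delta J(r)\le\delta/r<\tau$, so $r_{\rm opt}(\delta^+)\ge r$.

(b) Put $\lambda_A=\sigma_A^2+r$ and $\lambda_B=\sigma_B^2+r$. Let $p_A$ and $p_B$ be the two weighted Gaussian components of $f_r$. A direct calculation gives
$$J(r)=\frac{1-c}{\lambda_A}+\frac c{\lambda_B}-\Big(\frac1{\lambda_A}-\frac1{\lambda_B}\Big)^2\int\frac{p_Ap_B}{p_A+p_B}\,z^2\,dz.\tag{17}$$
Thus $rJ(r)\to1-c$ uniformly on compact subsets of $(0,1]$. If $(1-c)\delta>d^\star$, then $R(\delta J(r))\le d^\star/(\delta J(r))<r$ on such subsets, also for slightly smaller $\delta$. If $(1-c)\delta<d^\star$, argue as in (a). ∎

*Remark 2:* For $K$-sparse vectors with $K/N\to\vartheta$, we have $d^\star\sim2\vartheta\log(1/\vartheta)$ as $\vartheta\to0$ [22]. The threshold is then $M\approx2K\log(N/K)/(1-c)$. Exact $l_0$ minimization needs only $O(K)$ noiseless measurements. No zero attractor, kernel schedule or rule for the regularization parameter can remove the logarithm within the stated memory and pass budget.

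*Remark 3:* For fixed $\lambda_A$ and $0<c<1$, the integral in (17) is at least of order $\lambda_B^{-1/2}$. So $J(r)$ approaches its limit from below as $\sigma_B\to\infty$, and moderately large outliers leave less usable information than very large ones. This agrees with the observation in [2] that smaller outliers can do more harm.

### B. Quadratic memory removes the limit

Take $\mathcal X_N=\{\pm N^{-1/2}\}^N$, for which $d^\star>0$, and Gaussian noise of variance $\sigma^2$. With $O(N^2\log N)$ bits, a one-pass algorithm can store the data and minimize $\|y-\Phi x'\|$ over $\mathcal X_N$.

By a Chernoff bound and a union bound, its squared error exceeds $r$ with probability at most $2^N(1+r/4\sigma^2)^{-M/2}$. For any $\delta,r>0$ this tends to $0$ once $\sigma$ is small. Comparison with Corollary 1(a) shows that the memory exponent $2$ in Theorem 1(b) is optimal.

## VI. Conclusion

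For every bounded signal class, the best error of an adaptive filter with reused Gaussian measurements is given by (4). The class enters only through its minimax denoising risk, and the noise only through its smoothed Fisher information. Raising the memory from $O(N\log N)$ to $N^{2-\gamma}$ bits, and the number of passes from a constant to $N^{\gamma/200}$, gains nothing.

The results have several limits. The optimal filter knows the class and the noise law, and its denoising step need not run in polynomial time. The converse uses a Gaussian matrix and a fixed reading order, so a random mini-batch iteration is charged one full pass. We have not optimized the exponent in the number of passes.

## Appendix A: Smoothness Estimates

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. Suppose that $F>0$ and $\log F$ is $H'$-Lipschitz, with $H'\lesssim1$. Then $\log(F*\varphi_t)$ is also $H'$-Lipschitz, and for $t\le5$
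$$|\log(F*\varphi_t)-\log F|\le\log\mathbb E\,e^{H'\sqrt t|Z|}\lesssim\sqrt t .$$
Taking $F=f_r$ proves (6) and $|\psi_r|\le H$.

Next, $\psi_r'(z)=1/r-\operatorname{Var}(v|\Omega_r=z)/r^2$. Integration by parts gives
$$\mathbb E[(v-z)^2|\Omega_r=z]\le r+rH\,\mathbb E[|v-z|\mid\Omega_r=z].$$
So the conditional variance is $\tilde O(1)$, and $\psi_{\bar r}$ is $\tilde O(1)$-Lipschitz.

For $q\in\{\psi_{\bar r},\psi_{\bar r}^2\}$, the function $F=(q+H+1)f_{\bar r}$ has an $\tilde O(1)$-Lipschitz logarithm. Moreover,
$$\mathbb E[q(\Omega_{\bar r})\mid\Omega_r=\cdot\,]+H+1=(F*\varphi_{r-\bar r})/f_r .$$
This ratio is $\tilde O(1)$, so the first paragraph gives the claims about $\psi_r$ and $V_r$.

For the original density (1), the law of $v$ given $\Omega_r$ is a Gaussian law reweighted by $e^{-U}$. The same integration by parts bounds its variance by a constant. Hence $\psi_r$ is Lipschitz, uniformly for $r$ in compact subsets of $(0,\infty)$.

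## Appendix B: Proof of Theorem 1(a)

*Parameters.* We may assume $r<1$. Choose $\delta'<\delta''<\delta$ with $r_{\rm opt}(\delta')<r$. Choose $\nu>0$ so small that $r-5\nu>r_{\rm opt}(\delta')$ and
$$\delta'J(t-3\nu)<\delta''J(t)\qquad\text{for all }t\in[r-2\nu,1].$$
For each multiple $t'$ of $\nu$ in $(r-5\nu,1]$ we have $R(\delta'J(t'))<t'$. For large $N$, fix a denoiser with worst-case risk at most $t'$ at SNR $\delta'J(t')N$. Then, for every $t\in[r-2\nu,1]$, one of these finitely many denoisers has risk at most $t-2\nu$ at an SNR below $\delta''J(t)N$.

Algorithm 1 works on $M'=\lfloor\delta''N\rfloor$ rows. The remaining rows form $\lceil1/\nu\rceil+1$ batches of size $\Theta(N)$. We estimate $\|x\|^2$ from the empirical characteristic function of $y$, at a nonzero frequency where that of $f$ does not vanish. The estimate has error $o_P(1)$, so in the analysis we take $r_k=\|x\|^2-k\nu$. All error terms are uniform in $x$.

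*State evolution.* Write $\approx$ for equality in $\mathbb R^{M'}$ up to norm $o_P(\sqrt N)$, and put $u_{-1}=0$. We prove two statements by induction on $k$.

1. For $j\le k$, we have $\omega_j\approx v+B_{r_j}$, where $B$ is an $M'$-dimensional Brownian motion independent of $v$. For $1\le j\le k$, we have $\langle d_j,x\rangle=\sqrt\nu+o_P(1)$.
2. $\omega_k-v\approx\Pi_{k-1}\Phi(x-c_k)+r_ku_{k-1}$.

Both hold for $k=0$. Assume them for $k$. Identity (2), the Lipschitz property of $\psi_r$ and the law of large numbers give
$$w_k\approx u_k-u_{k-1},\qquad\langle w_k,\omega_k-v\rangle=r_k\|w_k\|^2+o_P(N),$$
$$s_k:=\sum_{j\le k}\|w_j\|^2=M'J(r_k)+o_P(N).$$
The limiting Gram matrix of the $u_j$ is nonsingular because $J$ is strictly decreasing. Statement 2 now yields
$$\langle w_k,\Phi(x-c_k)\rangle=r_k\|w_k\|^2+o_P(N),\qquad\omega_k-v\approx\Pi_k\Phi(x-c_k)+r_ku_k.\tag{18}$$

We use Gaussian conditioning, as in [4]. Given adaptively chosen left and right products with $\Phi$, the part of $\Phi$ orthogonal to all the queried vectors is still standard Gaussian. We count $\Phi x$ as the first query.

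By (18), $Q_k\Phi^Tw_k$ equals $\|w_k\|^2(x-c_k)$ plus $\|w_k\|$ times a fresh standard Gaussian vector, up to norm $o_P(N)$. Each $\|w_j\|^2/N$ concentrates at a deterministic value. Hence
$$X_k=s_kx+\sqrt{s_k}\,Z+o_P(N),\qquad Z\sim\mathcal N(0,I_N).\tag{19}$$

We show below that step 3 succeeds. Given this,
$$\sqrt\nu\,d_{k+1}=\frac\nu{r_k}(x-c_k)+\sqrt{\nu r_{k+1}/r_k}\;d^\perp+o_P(1),$$
where $d^\perp$ is a unit vector orthogonal to $x,d_1,\dots,d_k$. By (18) and Gaussian conditioning,
$$\omega_{k+1}-v\approx\frac{r_{k+1}}{r_k}(\omega_k-v)+\sqrt{\nu r_{k+1}/r_k}\;Z'$$
with a fresh standard Gaussian $Z'$. This is the Brownian bridge transition, which proves statement 1 for $k+1$. Statement 2 follows from (18) and the update rule.

*The denoising step.* Take the denoiser with risk at most $r_k-2\nu$ at an SNR $s<s_k$; the algorithm tries each of the finitely many denoisers whose SNR is below $s_k$. Rescaling (19) and adding noise gives $sx+\sqrt s\,\tilde Z$. Here $\|\tilde Z-Z\|\le\lambda\sqrt N$ with probability $1-o(1)$, for a standard Gaussian $Z$ and a deterministic sequence $\lambda\to0$. We choose $\lambda\ge N^{-1/4}$, separately for each $k$.

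Let $\mathcal A$ be the set of $z$ for which the denoiser, applied to $sx+\sqrt s\,z$, has squared error at most $r_k-3\nu/2$. By Markov's inequality, $\mathcal A$ has Gaussian measure at least $\nu/2$. Let $q(z)$ be the standard normal quantile of $\mathbb P(z+\sqrt\lambda Z'\in\mathcal A)$. By the Neyman–Pearson lemma, $q$ is $\lambda^{-1/2}$-Lipschitz.

With probability at least $\nu/4$ we have $q(\sqrt{1-\lambda}Z)\ge-C$. Gaussian concentration then gives $q(\sqrt{1-\lambda}Z)\ge-\sqrt{\lambda N}$ with probability $1-o(1)$. The Lipschitz bound gives $q(\tilde Z)\ge-C\sqrt{\lambda N}$.

Therefore, denoising $e^{C'\lambda N}$ independent perturbations $sx+\sqrt s(\tilde Z+\sqrt\lambda Z')$ produces, with probability $1-o(1)$, some candidate $z$ with $\|z-x\|^2\le r_k-3\nu/2$. For this candidate, the unit vector $d=Q_kz/\|Q_kz\|$ satisfies
$$\langle d,x\rangle^2\ge\|Q_kx\|^2-\|z-x\|^2\ge3\nu/2-o_P(1).$$

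To select a candidate, use a fresh batch to form
$$\check x=\sum_i\tanh(y_i)\phi_i\Big/\sum_i\tanh'(y_i).$$
Stein's identity, sub-Gaussian concentration and a union bound show that $\langle d,\check x\rangle=\langle d,x\rangle+o_P(1)$ simultaneously for all candidate directions. Choose the direction and sign with the largest estimate. Rotate it toward a random direction orthogonal to it and to $d_1,\dots,d_k$, until the estimated correlation equals $\sqrt\nu$. The result is $d_{k+1}$.

*Resources.* There are $O(1/\nu)$ steps, each using a bounded number of passes. The candidates are enumerated from the seed without access to the data. The filter stores a bounded number of vectors, keeping $\omega_k-y$ in place of $\omega_k$. Rounding them to $O(\log N)$ bits per entry is absorbed by the error terms. At termination,
$$\|c_k-x\|^2=r_k+o_P(1)\le r-\nu+o_P(1).\qquad\blacksquare$$
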